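\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{Th}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{Ass}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
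\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bOmega}{\bm{\Omega}}
\newcommand{\bGamma}{\bm{\Gamma}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bomega}{\bm{\omega}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{\bf Five covariate levels determine the admissible orderings of a covariate-dependent Cholesky decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The covariate-dependent Cholesky decomposition of \citet{kim2026} describes a covariance matrix by sequential regressions whose coefficients and log error variances are affine in the covariates. It takes the ordering of the responses as given. We ask how many covariate levels must be observed before the model reveals the orderings in which it holds. Suppose that it holds in some ordering and that the design has five levels along each covariate direction. Then, in every dimension and for all parameter values, the orderings that fit are exactly the linear extensions of an explicit partial order, and they all give the same covariance function. Four levels do not suffice: for any four levels of one covariate, there are two models with eight responses and incompatible partial orders that agree at these levels and nowhere else. For one covariate and polynomial coefficients of degree $d\ge1$, the threshold is $3d+2$. The threshold of five also governs computation. Given exact covariance matrices on a full factorial design with equally spaced levels, deciding whether some ordering fits takes polynomial time with five or more levels. It is NP-complete with three or four levels, and with two or more binary covariates. For replicated five-level designs, we find an ordering from a sample of size logarithmic in the dimension, under sub-Gaussian, $\ell_1$ and gap conditions. Finally, when the effects of one covariate with at least five levels in a fixed Gaussian model are scaled towards zero, a wrong ordering becomes detectable at scale $n^{-1/4}$, $n^{-1/6}$ or $n^{-1/8}$, and each case occurs.
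\end{abstract}

\newpage

\section{Introduction}
\label{sec:intro}

Associations among responses often change with subject characteristics, as when the co-expression of genes changes with genotype or dose. The modified Cholesky decomposition is a convenient tool for modeling such changes, because it turns a positive definite matrix into unconstrained regression coefficients and log variances \citep{pourahmadi1999}. \citet{kim2026} let each of these quantities be affine in a vector of covariates, and developed sparse estimation for the resulting covariate-dependent Cholesky decomposition (CDCD).

The CDCD needs an ordering of the responses. When none is available, \citet{kim2026} suggest first selecting one \citep{wagaman2009,rajaratnam2013} or averaging over several \citep{zheng2017}. These tools were developed for a single covariance matrix. In that setting every ordering gives a valid decomposition, and the choice matters only through structure such as sparsity. With covariates, a regression that is affine in one ordering is usually not affine in another, so the choice decides whether the model is correctly specified. \citet{barratt2021} noted a similar dependence for a model with an affine Cholesky factor and left the choice of ordering open.

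Variation across environments has been used to identify orderings in the literature on structural equation models. \citet{ni2019} and \citet{zhou2022} let the coefficients vary with covariates. The result of \citet{zhou2022} for acyclic graphs assumes a constant error covariance and a faithfulness-type condition on conditional variances. \citet{zou2026} keep the coefficients constant and let the error variances vary, under a rank condition that needs at least as many covariates as responses. \citet{montagna2026} and \citet{montagnalocatello2026} need only three environments, assuming invariant mechanisms and sufficient variability of the noise. \citet{chang2026} pool several graphs with a common ordering under faithfulness. Some of these works allow hidden confounding or nonlinearity, which we do not consider. However, their conditions do not cover the CDCD, where coefficients and variances may move together, may cancel each other, and may be constant for most responses.

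In this paper, we ask how many levels of a covariate are needed for the CDCD to determine its own orderings. With two levels of a single covariate the model is saturated, and every ordering fits. At the other end, an entry of the precision matrix of $p$ responses is a sum of up to $p$ exponentials with quadratic coefficients, so a direct count of zeros gives a sufficient number of levels that is of order $p$. We show that five levels are enough for every $p$, with no faithfulness, genericity or distributional condition, and we describe all orderings that fit. We also show that no choice of four levels has this property.

The fifth level changes the computational problem as well. On factorial designs with equally spaced levels, backward elimination finds an ordering that fits, whenever one exists, if there are at least five levels. With three or four levels, or with two binary covariates, the problem is NP-complete. This includes both usual codings of genotypes. In contrast to the hardness of learning Bayesian networks \citep{chickering1996}, no sparsity score is optimized here, and the task is only to find a correctly specified model. We complement these population results with a finite-sample guarantee and with detection boundaries for weak covariate effects.

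Section~\ref{sec:meth} defines admissible orderings and the partial order that describes them. Section~\ref{sec:est} presents the elimination procedure, and Section~\ref{sec:theory} states the theorems. Section~\ref{sec:example} works out an exact example with four responses, and Section~\ref{sec:conc} discusses limitations. The proofs are in the Supplementary Materials at the end of the paper.

\section{Admissible Orderings with Covariates}
\label{sec:meth}

Let $[p]=\{1,\ldots,p\}$ and let $\be_t$ be the $t$th coordinate vector. The symbols $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\|\cdot\|_2$ stand for the vector $\ell_1$ norm, the largest absolute entry and the operator norm. An ordering is a list $\pi=(\pi_1,\ldots,\pi_p)$ of the elements of $[p]$. A matrix is $\pi$-triangular if its $(t,j)$ entry is zero whenever $t$ precedes $j$ in $\pi$. The responses keep their labels when the ordering changes.

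Let $\by\in\R^p$ have mean zero and positive definite covariance $\bSigma(\bx)$ given the covariates $\bx\in\R^q$, and put $\bOmega(\bx)=\bSigma(\bx)^{-1}$. We call $\bSigma$ a \emph{CDCD function in the ordering $\pi$} if, for all $\bx\in\R^q$,
\begin{equation}\label{eq:model}
\bOmega(\bx)=\bT(\bx)^\top\bD(\bx)^{-1}\bT(\bx),\qquad
\bT(\bx)=\bT_0+\sum_{k=1}^q x_k\bT_k,\qquad
\bD(\bx)=\bD_0e^{\bB(\bx)}.
\end{equation}
Here $\bT(\bx)$ is $\pi$-triangular with unit diagonal, $\bD_0$ is diagonal and positive, and $\bB(\bx)=\mathrm{diag}(\bbeta_1^\top\bx,\ldots,\bbeta_p^\top\bx)$. This is the model of \citet{kim2026}.

Data inform us about $\bSigma(\bx)$ only on the set $\mX\subseteq\R^q$ of observed covariate values, which we call the design. For $t\in S\subseteq[p]$, let $\bOmega^S(\bx)=\{\bSigma_{SS}(\bx)\}^{-1}$ and
\begin{equation}\label{eq:psi}
\bpsi_{t,S}(\bx)=\Big(\log\Omega^S_{tt}(\bx),\ \big\{\Omega^S_{jt}(\bx)/\Omega^S_{tt}(\bx)\big\}_{j\in S\setminus\{t\}}\Big).
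\end{equation}
Up to sign, these are the log error variance and the coefficients in the linear regression of $y_t$ on the other responses in $S$. A function is \emph{affine on $\mX$} if it agrees there with an affine function. We say that $\pi$ is \emph{admissible on $\mX$} if $\bpsi_{\pi_i,\{\pi_1,\ldots,\pi_i\}}$ is affine on $\mX$ for every $i\in[p]$. Equivalently, $\bSigma$ agrees on $\mX$ with some CDCD function in the ordering $\pi$.

Given a representation \eqref{eq:model}, define
\begin{equation}\label{eq:NM}
\bN(\bx)=\bT_0^{-1}\bT(\bx)-\bI,\qquad \bM(\bx)=\bT_0^{-1}\bB(\bx)\bT_0 .
\end{equation}
For $j\ne t$, draw an arc $j\to t$ if $N_{tj}(\bx)$ or $M_{tj}(\bx)$ is not identically zero. Both matrices are $\pi$-triangular, so the arcs form no cycle. Write $j\prec t$ if a directed path leads from $j$ to $t$. A \emph{linear extension} of $\prec$ is an ordering in which $j$ precedes $t$ whenever $j\prec t$. A set $S$ is \emph{initial} if $t\in S$ and $j\prec t$ imply $j\in S$. An element $t\in S$ is \emph{maximal in $S$} if no $j\in S$ has $t\prec j$.

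For two responses in the ordering $(1,2)$, the relation $1\prec2$ holds in two cases: the coefficient of $y_1$ varies with $\bx$, or it is a nonzero constant and $\bbeta_1\ne\bbeta_2$. Every partial order arises from some model. To see this, take $q=1$, $\bT_0=\bD(x)=\bI$, and let $\bT_1$ be the indicator matrix of the strict order.

\section{Estimation}
\label{sec:est}

\subsection{Ordering from population covariance matrices}
\label{sec:pop}

The definition of admissibility suggests \emph{backward elimination}. Start with $S=[p]$. Find any $t\in S$ for which $\bpsi_{t,S}$ is affine on $\mX$, put it in the last free position, remove it from $S$, and repeat. Report failure if no such $t$ exists. Removing terminal variables one at a time is familiar from models with equal error variances \citep{ghoshal2018,chen2019}.

A completed run returns an admissible ordering by definition. The difficulty is that a response may pass the test and yet leave behind a set that cannot be ordered. We show in Section~\ref{sec:theory} that, if an admissible ordering exists, this cannot happen with five levels.

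\subsection{Ordering from samples}

Suppose that $\mX$ is finite and that $n$ observations are available at each $\bx\in\mX$, with second moment matrix $\wh\bSigma(\bx)$. For a vector-valued function $\bpsi=(\psi_l)$ on $\mX$, we measure the lack of fit of an affine model by
\[
\rho(\bpsi)=\max_l\ \min_{a\in\R,\,\bb\in\R^q}\Big[\frac1{|\mX|}\sum_{\bx\in\mX}\{\psi_l(\bx)-a-\bb^\top\bx\}^2\Big]^{1/2}.
\]
To allow $p>n$, we estimate the $t$th column of $\bOmega^S(\bx)$ by the linear program of \citet{cai2011},
\begin{equation}\label{eq:clime}
\wh\bomega\in\arg\min\big\{\|\bomega\|_1:\ \|\wh\bSigma_{SS}(\bx)\bomega-\be_t\|_\infty\le\lambda\big\}.
\end{equation}
Substituting $\wh\bomega$ in \eqref{eq:psi} gives $\wh\bpsi_{t,S}(\bx)$. We set $\rho(\wh\bpsi_{t,S})=\infty$ if, at some $\bx$, the program is infeasible or $\wh\omega_t\le0$. Algorithm~\ref{alg1} solves at most $|\mX|p^2$ such programs.

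\begin{algorithm}[!t]
\caption{Backward elimination for the CDCD}\label{alg1}
\begin{algorithmic}
\STATE \textbf{Input:} The matrices $\wh\bSigma(\bx)$, $\bx\in\mX$, and a tuning parameter $\lambda$. Set $S=[p]$.
\STATE \textbf{For} $i=p,p-1,\ldots,1$:
\STATE \hspace{0.25in}\textbf{Step 1:} Compute $\wh\bpsi_{t,S}(\bx)$ by \eqref{eq:clime} for all $t\in S$ and $\bx\in\mX$.
\STATE \hspace{0.25in}\textbf{Step 2:} Let $\wh\pi_i$ minimize $\rho(\wh\bpsi_{t,S})$ over $t\in S$, and remove it from $S$.
\STATE \textbf{Output:} The ordering $\wh\pi=(\wh\pi_1,\ldots,\wh\pi_p)$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Properties}
\label{sec:theory}

The main obstacle is that the exponentials in an entry of $\bOmega(\bx)$ can cancel on a finite design. We get around it by using a whole column of $\bOmega(\bx)$. The triangular structure then lets us treat the exponentials one at a time, and the degree of the polynomials involved does not grow along the way. We use the following conditions.

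\begin{Ass}\label{ass:model}
The function $\bSigma$ is a CDCD function in some ordering, which may be unknown.
\end{Ass}

\begin{Ass}\label{ass:design}
The design $\mX$ contains five distinct points on each of $q$ lines whose directions are linearly independent.
\end{Ass}

\begin{Ass}\label{ass:sample}
The design is finite. At each $\bx\in\mX$ there are $n$ independent observations with mean zero, covariance $\bSigma(\bx)$ and $\mathbb{E}\exp(y_t^2/K)\le2$ for all $t$. For every initial set $S$ and every $\bx\in\mX$, the columns of $\bOmega^S(\bx)$ have $\ell_1$ norm at most $L$.
\end{Ass}

For one covariate, Assumption~\ref{ass:design} asks for any five levels. In general, it holds for every set with an interior point, and for a design of $4q+1$ points that varies one covariate at a time. Assumption~\ref{ass:sample} is used only in Theorem~\ref{thm:sample}.

When $q=1$, we also consider CDCD functions \emph{of degree $d\ge1$}. For these, the entries of $\bT(x)$ belong to the space $\mP_d$ of polynomials of degree at most $d$, $\bT_0=\bT(0)$, and $\bD(x)$ is as in \eqref{eq:model}. A multiset $Z$ is a finite list of real numbers in which repeats are allowed. Two smooth functions \emph{agree on $Z$} if their difference has a zero of order at least $k$ at each point that is listed $k$ times.

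\begin{proposition}\label{prop:sink}
Let $q=1$, let $\bSigma$ be a CDCD function of degree $d$, and let $Z$ be a multiset of size $3d+2$. Suppose that the first coordinate of $\bpsi_{t,[p]}$ agrees on $Z$ with an affine function, and that the others agree on $Z$ with elements of $\mP_d$. Then $T_{st}(x)$ is constant for every $s$, and $\beta_s=\beta_t$ whenever this constant is nonzero.
\end{proposition}

For $d=1$, Proposition~\ref{prop:sink} implies that a response which can be placed last at five levels can be placed last at all levels. This leads to the main result.

\begin{Th}\label{thm:five}
Suppose that Assumptions \ref{ass:model} and \ref{ass:design} hold.
\begin{enumerate}
\item[(a)] An ordering is admissible on $\mX$ if and only if it is a linear extension of $\prec$.
\item[(b)] Any CDCD function, in any ordering, that agrees with $\bSigma$ on $\mX$ agrees with it on $\R^q$, and has the same $\bN$, $\bM$ and $\bbeta_1,\ldots,\bbeta_p$.
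\item[(c)] If $S$ is initial and $t\in S$, then $\bpsi_{t,S}$ is affine on $\mX$ if and only if $t$ is maximal in $S$.
\end{enumerate}
\end{Th}

Theorem~\ref{thm:five} holds for all parameter values. It shows that further design points cannot exclude any more orderings, and that the ordering is unique exactly when $\prec$ is a total order. It also says which covariate effects can be interpreted without knowing the ordering. The matrices $\bT_k$ may differ between admissible orderings, whereas $\bT_0^{-1}\bT_k$ and the variance slopes do not. The next theorem shows that five cannot be lowered.

\begin{Th}\label{thm:four}
Let $q=1$ and $d\ge1$, and consider CDCD functions of degree $d$. In the definition of admissibility and in Theorem~\ref{thm:five}(c), replace ``affine'' by ``in $\mP_d$'' for all coordinates of $\bpsi_{t,S}$ except the first.
\begin{enumerate}
\item[(a)] If $|\mX|\ge3d+2$, the conclusions of Theorem~\ref{thm:five} hold for every such function.
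\item[(b)] For every set of $3d+1$ levels and every $p\ge3d+5$, there are two such functions that agree at these levels and at no other point. Their partial orders have no common linear extension.
\end{enumerate}
\end{Th}

Thus, with four doses, even an infinite Gaussian sample can leave two incompatible models that differ at every other dose. We next turn to computation.

\begin{Th}\label{thm:np}
Fix $m\ge2$ and $q\ge1$, and let $\mX=\{0,1,\ldots,m-1\}^q$. Given positive definite $p\times p$ rational matrices $\bSigma(\bx)$, $\bx\in\mX$, consider the problem of deciding whether some ordering is admissible on $\mX$.
\begin{enumerate}
\item[(a)] If $(m,q)=(2,1)$, every ordering is admissible.
\item[(b)] If $m\le4$ and $(m,q)\ne(2,1)$, the problem is NP-complete. There is an absolute constant $\kappa$ for which this remains true when every $\bOmega(\bx)$ has eigenvalues in $[1/\kappa,\kappa]$ and at most $\kappa$ nonzero entries in each row.
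\item[(c)] If $m\ge5$, backward elimination solves the problem in polynomial time, with $O(p^3)$ arithmetic operations, and finds an admissible ordering whenever there is one.
\end{enumerate}
\end{Th}

A proposed ordering can be checked in polynomial time. Hence, in case (b) and unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time method finds an admissible ordering for all inputs that have one. This limits any two-step method that first orders the responses and then fits the CDCD, even when the population covariances are known, sparse in their inverses and well conditioned.

For the sample version, let $\Delta$ be the minimum of $\rho(\bpsi_{t,S})$ over all initial sets $S$ and all $t\in S$ that are not maximal in $S$. Set $\Delta=\infty$ if there is no such pair. Theorem~\ref{thm:five}(c) gives $\Delta>0$.

\begin{Th}\label{thm:sample}
Suppose that Assumptions \ref{ass:model}--\ref{ass:sample} hold, and let $\delta\in(0,1)$. There are absolute constants $C_1$ and $C_2$ such that, if
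\[
\lambda=C_1KL\sqrt{\frac{\log(2|\mX|p^2/\delta)}{n}},\qquad
n\ge\frac{C_2(KL)^6\log(2|\mX|p^2/\delta)}{\min(\Delta,1)^2},
\]
then Algorithm~\ref{alg1} returns a linear extension of $\prec$ with probability at least $1-\delta$.
\end{Th}

The number of replicates is therefore logarithmic in $p$ when $K$, $L$ and $1/\Delta$ are bounded. The gap is small when covariate effects are weak, and our last result measures the consequence. Replacing $\bSigma(x)$ by $\bSigma(hx)$ multiplies all covariate effects in \eqref{eq:model} by $h$ and leaves $\prec$ unchanged.

\begin{Th}\label{thm:weak}
Let $q=1$. Fix a finite design with at least five levels, a CDCD function $\bSigma$, an ordering $\pi$ that is not a linear extension of $\prec$, and $\alpha\in(0,1)$. From $n$ independent centered Gaussian observations at each level, test the hypothesis that $\pi$ is admissible on $\mX$. There is an integer $r\in\{2,3,4\}$, depending only on $\bSigma$ and $\pi$, such that the following hold under the alternatives $\bSigma(h_nx)$ with $0<h_n\to0$.
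\begin{enumerate}
\item[(a)] There is a level $\alpha$ test, not depending on $\bSigma$ or $h_n$, whose power tends to one if $nh_n^{2r}\to\infty$.
\item[(b)] If $nh_n^{2r}\to0$, every level $\alpha$ test has power at most $\alpha+o(1)$.
\end{enumerate}
Each of the values $r=2,3,4$ occurs with $p=8$.
\end{Th}

The detection boundary is thus $n^{-1/4}$, $n^{-1/6}$ or $n^{-1/8}$, and is always larger than the parametric scale $n^{-1/2}$. This list does not grow with $p$. The theorem concerns a fixed $\bSigma$ and is not a uniform statement over the parameter space.

\section{Numerical Example}
\label{sec:example}

We give an exact example with four responses and the levels $0,1,2,3$. It is also the building block for Theorem~\ref{thm:np}(b). Let $\bSigma^\ast$ be the CDCD function with $w=37545$,
\[
\bT(x)=\begin{bmatrix}
1&0&0&0\\
9-x&1&0&0\\
122-3x&6x&1&0\\
0&(864+1716x)/w&(244-6x)/w&1
\end{bmatrix},
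\]
and $\bD(x)^{-1}=\mathrm{diag}(W_1,W_2,W_3,W_4)=\mathrm{diag}\{7^x,\ 96(3/2)^x,\ 2,\ w\}$. The three entries just below the diagonal vary with $x$, so $1\prec2\prec3\prec4$. On any five levels, $(1,2,3,4)$ is the only admissible ordering.

\begin{table}[!htb]
\centering
\begin{tabular}{lrrrr|r}
\hline\hline
$x$&0&1&2&3&4\\ \hline
$W_1+W_2T_{21}^2$&7777&9223&10633&12007&14551\\
$W_3T_{31}^2$&29768&28322&26912&25538&24200\\
$\Omega_{11}$ (their sum)&37545&37545&37545&37545&38751\\
$\Omega_{44}$&37545&37545&37545&37545&37545\\ \hline
$W_2T_{21}$&864&1152&1512&1944&2430\\
$W_3T_{31}T_{32}$&0&1428&2784&4068&5280\\
$\Omega_{12}$ (their sum)&864&2580&4296&6012&7710\\
$\Omega_{42}$&864&2580&4296&6012&7728\\
\hline\hline
\end{tabular}
\caption{Exact entries of the inverse of $\bSigma^\ast(x)$. In addition, $\Omega_{13}=\Omega_{43}=244-6x$ for all $x$.}
\label{tb:example}
\end{table}

Table~\ref{tb:example} shows that exchanging the first and last responses leaves $\bSigma^\ast(x)$ unchanged at $x=0,1,2,3$, though not at $x=4$. We record two properties.
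\begin{itemize}
\item[(E1)] Both $(1,2,3,4)$ and $(4,2,3,1)$ are admissible on $\{0,1,2,3\}$.
\item[(E2)] No ordering that is admissible on $\{0,1,2\}$ places $2$ before $4$ and $4$ before $3$.
\end{itemize}
Property (E1) follows from the symmetry. For (E2), an ordering of this kind either ends with $3$ or equals $(2,4,3,1)$. In the first case, the values of $\Omega_{33}=(2/w)(w+W_3T_{31}^2)$ at $x=0,1,2$ must form a geometric progression. They are proportional to $67313,\,65867,\,64457$. In the second case, $(2,1,3,4)$ is admissible by the symmetry, so the values $7777,\,9223,\,10633$ of $\Omega^{\{1,2\}}_{11}=W_1+W_2T_{21}^2$ must form a geometric progression. In both triples the product of the outer terms ends in the digit $1$, while the square of the middle term ends in $9$. This proves (E2).

\section{Discussion}
\label{sec:conc}

Our results give a design rule. If the ordering is unknown and the covariates can be controlled, five levels per covariate protect against every parameter value. The failures with fewer levels are worst-case statements. For one covariate with three levels, admissibility of a wrong ordering imposes a nontrivial analytic equation on the parameters, and so occurs only on a null set. Such a generic statement does not cover sparse models, which themselves form a null set, and it does not describe the ambiguity that remains.

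The simulation models of \citet{kim2026} depend on one binary covariate, so every ordering is admissible for them and the ordering matters through sparsity. More generally, admissible orderings can differ in the sparsity of $\bT_0,\ldots,\bT_q$, and we have not addressed the choice among them. Theorem~\ref{thm:sample} also needs replicated design points, and we do not claim that its dependence on $K$ and $L$ is optimal. A finite-sample theory for many covariates without replication remains open.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theHequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

We write $F\equiv G$ when $F$ and $G$ agree on the multiset $Z$ under discussion. This relation is preserved by sums, products and composition with a smooth outer function. By Hermite interpolation, each smooth function agrees on $Z$ with exactly one element of $\mP_{|Z|-1}$.

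\section{Proofs of Proposition \ref{prop:sink} and Theorem \ref{thm:five}}
\label{sec:S1}

The first lemma is a case of the classical bound on the number of real zeros of an exponential polynomial \citep[Part V]{polya1976}.

\begin{lemma}\label{lem:rolle}
Let $\ell\in\mP_d$, $Q\in\mP_k$ and $|Z|=d+k+2$. If $e^{\theta x}\ell\equiv Q$, then $\theta=0$ or $\ell=0$.
\end{lemma}

\begin{proof}
By Rolle's theorem, the $(k+1)$th derivative of $e^{\theta x}\ell-Q$ has at least $d+1$ zeros, counted with multiplicity. This derivative is $e^{\theta x}(\theta+\partial_x)^{k+1}\ell$. Hence the polynomial $(\theta+\partial_x)^{k+1}\ell\in\mP_d$ is zero. For $\theta\ne0$, the operator $\theta+\partial_x$ is injective on polynomials.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sink}]
Label the responses so that $\bT(x)$ is lower triangular. By hypothesis $\log\Omega_{tt}\equiv\gamma_0-\gamma x$ for some $\gamma_0$ and $\gamma$, and
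\[
e^{\gamma x}\bOmega(x)\be_t\equiv\ba(x),
\]
where the entries of $\ba$ are in $\mP_d$ and $a_t=e^{\gamma_0}$. Let $\bz(x)=e^{\gamma x}\bD(x)^{-1}\bT(x)\be_t$. Its entries are
\[
z_s(x)=c_se^{(\gamma-\beta_s)x}T_{st}(x),\qquad c_s=1/(\bD_0)_{ss}>0 .
\]
Since $\bT^\top\bz\equiv\ba$, we have
\begin{equation}\label{eq:back}
z_s\equiv a_s-\sum_{j>s}T_{js}z_j,\qquad s\in[p].
\end{equation}

We claim that, for every $s$, either $\beta_s=\gamma$ or $T_{st}$ is the zero polynomial. In both cases $z_s=c_sT_{st}\in\mP_d$ on the whole real line. We argue downwards from $s=p$. If the claim holds for all $j>s$, the right side of \eqref{eq:back} is in $\mP_{2d}$. Lemma~\ref{lem:rolle} with $k=2d$ then gives the claim for $s$.

The $t$th coordinate of $\bT^\top\bz\equiv\ba$ now reads $\sum_sc_sT_{st}^2\equiv e^{\gamma_0}$. Both sides are polynomials of degree at most $2d<|Z|$, so they are equal everywhere. Each $T_{st}$ is therefore a bounded polynomial, and hence constant. Finally, $T_{tt}=1$ and the claim give $\gamma=\beta_t$.
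\end{proof}

\begin{lemma}\label{lem:reorder}
Let $\bSigma$ be a CDCD function, and let $\pi$ be a linear extension of the partial order of a given representation. Then $\bSigma$ has a representation in the ordering $\pi$ with the same $\bN$, $\bM$ and $\bB$. The same holds for degree $d$.
\end{lemma}

\begin{proof}
Let $\bOmega_0=\bOmega(\bzero)=\bT_0^\top\bD_0^{-1}\bT_0$. By \eqref{eq:model} and \eqref{eq:NM},
\begin{equation}\label{eq:intrinsic}
\bOmega(\bx)=\{\bI+\bN(\bx)\}^\top\,\bOmega_0\,e^{-\bM(\bx)}\,\{\bI+\bN(\bx)\},
\end{equation}
and $\bOmega_0\bM(\bx)=\bT_0^\top\bD_0^{-1}\bB(\bx)\bT_0$ is symmetric. The diagonal of $\bN$ is zero and the diagonal of $\bM$ is that of $\bB$. Both $\bN$ and $\bM$ are $\pi$-triangular, because $\pi$ is a linear extension.

Let $\bOmega_0=\wt\bT_0^\top\wt\bD_0^{-1}\wt\bT_0$ be the modified Cholesky decomposition in the ordering $\pi$. Define
\[
\wt\bT(\bx)=\wt\bT_0\{\bI+\bN(\bx)\},\qquad \wt\bB(\bx)=\wt\bT_0\bM(\bx)\wt\bT_0^{-1}.
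\]
Then $\wt\bT(\bx)$ is $\pi$-triangular with unit diagonal, and it has the required degree in $\bx$. The matrix $\wt\bD_0^{-1}\wt\bB(\bx)=\wt\bT_0^{-\top}\bOmega_0\bM(\bx)\wt\bT_0^{-1}$ is both symmetric and $\pi$-triangular, so it is diagonal. Thus $\wt\bB$ is diagonal. Its diagonal is that of $\bM$, so $\wt\bB=\bB$. The triple $(\wt\bT,\wt\bD_0,\wt\bB)$ defines a CDCD function in the ordering $\pi$ with the same $\bOmega_0$, $\bN$ and $\bM$. By \eqref{eq:intrinsic}, this function is $\bSigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
We begin with (c). If $t$ is maximal in the initial set $S$, some linear extension lists $S\setminus\{t\}$ first and $t$ next. By Lemma~\ref{lem:reorder}, $\bpsi_{t,S}$ is then affine.

Conversely, suppose that $\bpsi_{t,S}$ is affine on $\mX$. By Lemma~\ref{lem:reorder}, we may use a representation in an ordering that lists $S$ first. The leading blocks $\bT_{SS}$ and $\bD_{SS}$ represent $\bSigma_{SS}$, and the matrices \eqref{eq:NM} of this representation are $\bN_{SS}$ and $\bM_{SS}$. Restrict $\bSigma_{SS}$ to one of the lines in Assumption~\ref{ass:design}, with direction $\bv$, and apply Proposition~\ref{prop:sink} with $d=1$. For each $s\in S$, the entry $T_{st}$ is constant on the line, and $\bbeta_s^\top\bv=\bbeta_t^\top\bv$ if this constant is nonzero. The $q$ directions span $\R^q$. Hence $T_{st}$ is constant on $\R^q$, and $\bbeta_s=\bbeta_t$ if it is nonzero. In matrix form,
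\[
\bN_{SS}(\bx)\be_t=\bzero,\qquad \bM_{SS}(\bx)\be_t=(\bbeta_t^\top\bx)\be_t .
\]
So no arc leads from $t$ to another element of $S$. A directed path that ends in an initial set lies within that set. Therefore $t$ is maximal in $S$.

For (a), linear extensions are admissible by Lemma~\ref{lem:reorder}. Conversely, let $\pi$ be admissible and put $S_i=\{\pi_1,\ldots,\pi_i\}$. The set $S_p$ is initial. If $S_i$ is initial, then $\pi_i$ is maximal in it by (c), so $S_{i-1}$ is initial. Thus every $S_i$ is initial, which means that $\pi$ is a linear extension.

For (b), let $\bSigma'$ be a CDCD function in an ordering $\pi$ that agrees with $\bSigma$ on $\mX$. Then $\pi$ is admissible. By (a) and Lemma~\ref{lem:reorder}, $\bSigma$ has a representation in the ordering $\pi$ with unchanged $\bN$, $\bM$ and $\bB$. The modified Cholesky decomposition in a given ordering is unique, so the two representations have the same $\bT(\bx)$ and $\log\bD(\bx)$ on $\mX$. Under Assumption~\ref{ass:design}, an affine function is determined by its values on $\mX$. The two representations are therefore identical.
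\end{proof}

\section{Proof of Theorem \ref{thm:four}}
\label{sec:S2}

Proposition~\ref{prop:sink} and Lemma~\ref{lem:reorder} were proved for degree $d$, and an element of $\mP_d$ is determined by $d+1$ values. So the proof of Theorem~\ref{thm:five} gives part (a) without change. For part (b), we construct a model whose first and last responses can be exchanged at the given levels.

\begin{lemma}\label{lem:cone}
Let $Z$ be a multiset and $G$ a smooth function. For every sufficiently large constant $C$, there are real numbers $\theta_s$ and polynomials $\ell_s\in\mP_1$ such that $C+G\equiv\sum_{s=1}^{|Z|}e^{\theta_sx}\ell_s^2$.
\end{lemma}

\begin{proof}
Let $V$ be the space of smooth functions modulo $\equiv$, which has dimension $|Z|$. Let $\mathcal C\subseteq V$ be the convex cone generated by the functions $e^{\theta x}(a+bx)^2$. It contains the constant $1$. We show that $1$ is an interior point.

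Otherwise, a supporting hyperplane gives a nonzero linear functional $\mu$ on $V$ with $\mu\ge0$ on $\mathcal C$ and $\mu(1)=0$. This functional is a finite linear combination of values and derivatives at the points of $Z$. So $g(\theta)=\mu(e^{\theta x})$ is analytic, with $g^{(k)}(\theta)=\mu(x^ke^{\theta x})$. Polynomials span $V$, so $g$ is not identically zero. Since $g(0)=0$, its Taylor series starts with $c\theta^k$ for some $c\ne0$ and $k\ge1$. The condition $\mu\ge0$ gives $a^2g+2abg'+b^2g''\ge0$ for all $a$ and $b$, and hence $gg''-(g')^2\ge0$. But
\[
gg''-(g')^2=-kc^2\theta^{2k-2}\{1+o(1)\}\qquad(\theta\to0),
\]
a contradiction.

It follows that $1+G/C\in\mathcal C$, and hence $C+G\in\mathcal C$, for all large $C$. By Carath\'eodory's theorem for cones, $|Z|$ generators suffice. Their nonnegative weights can be absorbed into the $\ell_s$.
\end{proof}

\begin{lemma}\label{lem:swap}
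Let $d\ge1$, $|Z|=3d+1$ and $p\ge3d+5$, and let $F$ be smooth. There is a CDCD function of degree $d$ in the ordering $(1,\ldots,p)$ such that $1$ is not maximal in $[p]$ and
\[
\Omega_{11}-\Omega_{pp}\equiv F,\qquad \Omega_{1j}\equiv\Omega_{pj}\quad(1<j<p).
\]
\end{lemma}

\begin{proof}
For $\ell\in\mP_d$, the interpolant of $e^x\ell$ on $Z$ lies in $\mP_{3d}$. Requiring it to lie in $\mP_{2d}$ imposes $d$ linear conditions on $d+1$ coefficients. So there are $\ell\in\mP_d\setminus\{0\}$ and $Q\in\mP_{2d}$ with $e^x\ell\equiv Q$. By Lemma~\ref{lem:rolle} with $k=2d-1$, the degree of $Q$ is exactly $2d$.

Since $p-4\ge|Z|$, Lemma~\ref{lem:cone} gives $C>0$, real numbers $\theta_s$ and polynomials $\ell_s\in\mP_1$, some possibly zero, with
\begin{equation}\label{eq:sum}
1+\sum_{s=2}^{p-3}e^{\theta_sx}\ell_s^2+e^x\ell^2+x^{2d}\equiv C+F .
\end{equation}
Define $\bD^{-1}=\mathrm{diag}(W_1,\ldots,W_p)$ and the first column of $\bT$ by
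\[
\begin{array}{c|ccccc}
s&1&2,\ldots,p-3&p-2&p-1&p\\ \hline
W_s&1&e^{\theta_sx}&e^x&1&C\\
T_{s1}&1&\ell_s&\ell&x^d&0
\end{array}
\]
Then $\Omega_{pp}=C$, and $\Omega_{11}=\sum_sW_sT_{s1}^2\equiv C+F$ by \eqref{eq:sum}.

Put $z_s=W_sT_{s1}$, so that $z_{p-2}\equiv Q$, $z_{p-1}=x^d$ and $z_p=0$. For $1<j<p$, there are $a_j,b_j,c_j\in\mP_d$ with
\[
z_j\equiv a_j+b_jx^d+c_jQ .
\]
To see this, divide the interpolant of $z_j$ by $Q$, and then divide the remainder by $x^d$. Every element of $\mP_{2d}$ has the form $a+bx^d$ with $a,b\in\mP_d$, so we may take $c_{p-2}=0$. We may also take $b_{p-1}=c_{p-1}=0$. For $1<j<p$, set
\[
T_{pj}=a_j/C,\qquad T_{p-1,j}=-b_j\ \ (j<p-1),\qquad T_{p-2,j}=-c_j\ \ (j<p-2),
\]
and let the remaining entries below the diagonal be zero. Then
\[
\Omega_{1j}=z_j+\sum_{s>j}T_{sj}z_s\equiv z_j-b_jx^d-c_jQ\equiv a_j=\Omega_{pj}.
\]
Finally, $T_{p-1,1}=x^d$ is not constant. Hence $\bN(x)\be_1$ is not identically zero, and $1$ is not maximal.
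\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}(b)]
Let $\bSigma$ be given by Lemma~\ref{lem:swap} for the given levels, with $F=0$. Let $\bP$ be the permutation matrix that exchanges $1$ and $p$, and put $\bSigma'=\bP\bSigma\bP$. This is a CDCD function in the ordering $\pi=(p,2,\ldots,p-1,1)$, and it agrees with $\bSigma$ at the $3d+1$ levels.

If the two functions agreed at one more point, $\pi$ would be admissible for $\bSigma$ on $3d+2$ levels. By part (a), $1$ would be maximal, which is false. Next, suppose that the two partial orders had a common linear extension. By Lemma~\ref{lem:reorder}, both functions would have representations in that ordering. These representations would agree at $3d+1\ge d+1$ levels, and hence everywhere. This has just been excluded.
\end{proof}

\section{Proof of Theorem \ref{thm:np}}
\label{sec:S3}

Part (a) holds because every function on two points is affine.

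On the given grid, the logarithm of a positive function $f$ is affine if and only if $f(\bx)=f(\bzero)\prod_k\{f(\be_k)/f(\bzero)\}^{x_k}$ for all $\bx\in\mX$. So whether $\bpsi_{t,S}$ is affine can be checked in rational arithmetic. The entries of $\bOmega^S(\bx)$ are ratios of minors of the input and have polynomial bit length. In particular, the problem is in NP.

For (c), a completed run of backward elimination gives an admissible ordering. Conversely, suppose that an admissible ordering exists. Then the input is the restriction of a CDCD function, and Assumption~\ref{ass:design} holds. By Theorem~\ref{thm:five}(c), the current set $S$ stays initial and the responses that pass the test are its maximal elements. So the run is completed. For fixed $m$ and $q$, the initial inversions take $O(p^3)$ operations. Each of the $p$ steps takes $O(p^2)$ operations to test all $t\in S$ and to obtain $\bOmega^{S\setminus\{t\}}$ as a Schur complement of $\bOmega^S$.

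It remains to prove hardness in (b). We first show how to impose precedence constraints between copies of the example $\bSigma^\ast$ of Section~\ref{sec:example}.

\subsection{Joining copies of the example}

Let $\bR(x)$ range over the scalar $1$ and the matrices $\{\bSigma^\ast_{SS}(x)\}^{-1}$ with $\emptyset\ne S\subseteq[4]$. Let $U$ be the set of all $u>0$ such that
\[
\det\{\bR(0)-2u\bR(1)+u^2\bR(2)\}=0
\]
for at least one of these sixteen choices. Each determinant is a polynomial in $u$ that is nonzero at $u=0$, so $U$ is finite. Fix a rational $\eta\in(0,1]$ such that no ratio of two elements of $U$ lies in $(1,1+\eta]$. This is an absolute constant.

Partition $[p]$ into $J$ blocks, each a singleton or a labelled copy of $\{1,2,3,4\}$. Let $\mathcal G$ be an acyclic digraph on $[p]$ in which every arc joins two different blocks. Let $\bH=\bI+\bA$, where $A_{tj}=1$ if $j\to t$ in $\mathcal G$ and $A_{tj}=0$ otherwise. Define
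\begin{equation}\label{eq:glue}
\bSigma^\circ(x)=\bH\bGamma(x)\bH^\top,\qquad
\bGamma(x)=\bigoplus_{b=1}^Jg_b^x\,\bGamma_b(x),\qquad g_b=1+\eta b/J,
\end{equation}
where $\bGamma_b=1$ for a singleton and $\bGamma_b=\bSigma^\ast$ for a copy.

\begin{lemma}\label{lem:glue}
Let $\mX_0$ be $\{0,1,2\}$ or $\{0,1,2,3\}$. An ordering is admissible for $\bSigma^\circ$ on $\mX_0$ if and only if it respects all arcs of $\mathcal G$ and its restriction to each copy is admissible for $\bSigma^\ast$ on $\mX_0$.
\end{lemma}

\begin{proof}
Suppose first that $\pi$ respects $\mathcal G$. Then $\bH$ is a constant $\pi$-triangular matrix with unit diagonal. If $(\bT,\bD)$ are the Cholesky factors of $\bGamma$ in the ordering $\pi$, those of $\bSigma^\circ$ are $(\bT\bH^{-1},\bD)$. Hence $\pi$ is admissible for $\bSigma^\circ$ if and only if it is admissible for $\bGamma$. The factors of $\bGamma$ are computed block by block, and the multiplier $g_b^x$ only adds a linear term to the log variances. This proves the equivalence for such $\pi$.

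It remains to show that every admissible ordering respects $\mathcal G$. By downward induction on the position, it suffices to prove the following. If no arc enters $S$ from outside and $\bpsi_{t,S}$ is affine on $\{0,1,2\}$, then no arc leads from $t$ into $S$.

For such $S$ we have $\bSigma^\circ_{SS}=\bH_{SS}\bGamma_{SS}\bH_{SS}^\top$. By hypothesis, $g^{-x}\{\bSigma^\circ_{SS}(x)\}^{-1}\be_t$ is affine on $\{0,1,2\}$ for some $g>0$. Hence so is $g^{-x}\bGamma_{SS}(x)^{-1}\bv$, where $\bv=\bH_{SS}^{-1}\be_t$. The part of this vector in block $b$ is $u_b^x\bR_b(x)\bv_b$, where $u_b=1/(gg_b)$ and $\bR_b$ is one of the sixteen functions above. Its second difference vanishes, so $\bv_b\ne\bzero$ implies $u_b\in U$. For $b<b'$, the ratio $u_b/u_{b'}=g_{b'}/g_b$ lies in $(1,1+\eta]$. Thus the nonzero vector $\bv$ is supported in a single block.

The vector $\bA_{SS}\bv$ vanishes on that block, since arcs join different blocks. Restricting $\bv+\bA_{SS}\bv=\be_t$ to the block shows that it contains $t$ and that $\bv=\be_t$. Then $\bA_{SS}\be_t=\bzero$, as required.
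\end{proof}

\subsection{Reduction from satisfiability}

Satisfiability is NP-complete for formulas in which each clause has three distinct variables and each variable occurs in at most four clauses \citep{tovey1984}. In such a formula, replace each literal $\neg z$ by a new variable $\bar z$, and add the clause $\neg z\vee\neg\bar z$ for each $z$. This preserves satisfiability. Each clause is now \emph{positive}, with three unnegated variables, or \emph{negative}, with two negated variables. A \emph{conflict} is a pair $(o,o')$ consisting of a positive and a negative occurrence of the same variable. Each occurrence is in at most four conflicts.

We encode clauses by cycles, in the spirit of the reduction to polygraph acyclicity in \citet{papadimitriou1979}. For a clause with occurrences $o_1,\ldots,o_k$, create singletons $c_1,\ldots,c_k$, and set $\mathrm{tail}(o_i)=c_i$ and $\mathrm{head}(o_i)=c_{i+1}$, where $c_{k+1}=c_1$. These pairs are not arcs of $\mathcal G$. For each conflict $(o,o')$, create a copy of $\{1,2,3,4\}$ and the four arcs
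\begin{equation}\label{eq:arcs}
2\to\mathrm{head}(o),\qquad \mathrm{tail}(o)\to4,\qquad 4\to\mathrm{head}(o'),\qquad \mathrm{tail}(o')\to3 .
\end{equation}
Consider the following five classes, in order: nodes labelled $2$, nodes of positive clauses, nodes labelled $4$, nodes of negative clauses, and nodes labelled $3$. Each arc goes from one class to the next. So $\mathcal G$ is acyclic and $\bA^5=\bzero$. Define $\bSigma^\circ$ by \eqref{eq:glue}. Its values at $x=0,1,2,3$ are rational and can be computed in polynomial time.

\medskip
\noindent\emph{An ordering admissible on $\{0,1,2\}$ gives a satisfying assignment.}
Call an occurrence active if its head precedes its tail. Every clause has an active occurrence, because its nodes are arranged cyclically. Suppose that both members of a conflict $(o,o')$ were active. By Lemma~\ref{lem:glue} and \eqref{eq:arcs}, the ordering would contain the subsequence
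\[
2,\ \mathrm{head}(o),\ \mathrm{tail}(o),\ 4,\ \mathrm{head}(o'),\ \mathrm{tail}(o'),\ 3 .
\]
This contradicts (E2). So all active literals can be made true at once, and the formula is satisfiable.

\medskip
\noindent\emph{A satisfying assignment gives an ordering admissible on $\{0,1,2,3\}$.}
In each copy, add the chain $1\to2\to3\to4$ if the variable of its conflict is true, and the chain $4\to2\to3\to1$ if it is false. By (E1) and Lemma~\ref{lem:glue}, it suffices to show that the enlarged digraph is acyclic.

A cycle would be made of passages from one clause node to another through a single copy. If the variable is true, the possible passages are from $\mathrm{tail}(o)$ to $\mathrm{head}(o')$ and from $\mathrm{tail}(o')$ to $\mathrm{head}(o')$. If it is false, they are from $\mathrm{tail}(o)$ to $\mathrm{head}(o')$ and from $\mathrm{tail}(o)$ to $\mathrm{head}(o)$. So a passage either goes from a positive clause to a negative clause, or goes from the tail to the head of a false literal. No passage returns from a negative clause to a positive one. A cycle must therefore go all the way around one clause, all of whose literals are false. This is impossible.

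\medskip
\noindent\emph{Transfer to the design $\mX$.}
For $m\in\{3,4\}$, take $\bSigma(\bx)=\bSigma^\circ(x_1)$. For $m=2$ and $q\ge2$, take $\bSigma(\bx)=\bSigma^\circ(x_1+x_2)$. A function $f(x_1+x_2)$ is affine on $\{0,1\}^q$ if and only if $f(0)-2f(1)+f(2)=0$. In each case, therefore, admissibility for $\bSigma$ on $\mX$ is equivalent to admissibility for $\bSigma^\circ$ on $\{0,1,2\}$ or on $\{0,1,2,3\}$. Thus an admissible ordering exists if and only if the formula is satisfiable.

Finally, all in-degrees and out-degrees in $\mathcal G$ are at most four, and $\bH^{-1}=\sum_{i=0}^4(-\bA)^i$. So $\bH$ and $\bH^{-1}$ have bounded operator norms and boundedly many nonzero entries in each row and column. Since $1\le g_b^x\le8$, the same holds for $\bGamma(x)$ and its inverse. This gives the constant $\kappa$. \qed

\section{Proof of Theorem \ref{thm:sample}}
\label{sec:S4}

The products $y_jy_t$ have sub-exponential norm at most $K$. Bernstein's inequality \citep[Section 2.8]{vershynin2018} bounds the probability that an entry of $\wh\bSigma(\bx)-\bSigma(\bx)$ exceeds $Ku$ in absolute value by $2\exp\{-cn\min(u,u^2)\}$, with an absolute constant $c>0$. Also, $\Sigma_{tt}\le K$ and $L\ge\Omega^S_{tt}\ge1/\Sigma_{tt}$, so $KL\ge1$. For suitable $C_1$ and $C_2$, a union bound shows that
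\begin{equation}\label{eq:event}
\max_{\bx\in\mX}\|\wh\bSigma(\bx)-\bSigma(\bx)\|_\infty\le\lambda/L
\end{equation}
with probability at least $1-\delta$. Taking $C_2>256C_1^2$ also ensures that $8K^2L^2\lambda<\min(\Delta,1)/2$. The rest of the argument is deterministic on the event \eqref{eq:event}, so it applies to all initial sets at once.

Fix an initial set $S$, an element $t\in S$ and $\bx\in\mX$, and let $\bomega=\bOmega^S(\bx)\be_t$. We follow the argument of \citet{cai2011}. By \eqref{eq:event}, $\bomega$ is feasible for \eqref{eq:clime}, so $\|\wh\bomega\|_1\le L$. Therefore
\[
\|\bSigma_{SS}(\wh\bomega-\bomega)\|_\infty\le\|\wh\bSigma_{SS}\wh\bomega-\be_t\|_\infty+\|(\bSigma_{SS}-\wh\bSigma_{SS})\wh\bomega\|_\infty\le2\lambda,
\]
and $\|\wh\bomega-\bomega\|_\infty\le\varepsilon$, where $\varepsilon=2L\lambda\le1/(2K)$. Since $\omega_t\ge1/K$, we get $\wh\omega_t\ge1/(2K)$. It follows that
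\[
|\log\wh\omega_t-\log\omega_t|\le2K\varepsilon,\qquad
\Big|\frac{\wh\omega_j}{\wh\omega_t}-\frac{\omega_j}{\omega_t}\Big|\le2K\varepsilon+2K^2L\varepsilon .
\]
Both bounds are at most $8K^2L^2\lambda$. The map $\rho$ is $1$-Lipschitz for the maximum norm, so
\[
|\rho(\wh\bpsi_{t,S})-\rho(\bpsi_{t,S})|<\min(\Delta,1)/2 .
\]
By Theorem~\ref{thm:five}(c), the maximal elements of $S$ have population score zero. All other elements have population score at least $\Delta$. So Algorithm~\ref{alg1} removes a maximal element, and the new set is again initial. Induction from $S=[p]$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:weak}}
\label{sec:S5}

For a positive definite matrix, let $\Psi_\pi$ stack the $p$ vectors \eqref{eq:psi} that belong to the ordering $\pi$. This is the modified Cholesky parameterization, a smooth bijection from the positive definite cone onto $\R^{p(p+1)/2}$ with a smooth inverse. The null hypothesis says that $\Psi_\pi$ of the covariance function is affine on $\mX$. Let $r$ be the least $k\ge2$ for which the $k$th derivative of $x\mapsto\Psi_\pi\{\bSigma(x)\}$ at zero is nonzero.

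\medskip
\noindent\emph{The bound $r\le4$.}
Let $i$ be the largest index for which $t=\pi_i$ is not maximal in $S=\{\pi_1,\ldots,\pi_i\}$. Such an index exists because $\pi$ is not a linear extension, and $S$ is initial by the choice of $i$. Suppose that the derivatives of orders two, three and four all vanish. Then $\bpsi_{t,S}$ agrees with an affine function on the multiset $\{0,0,0,0,0\}$. Proposition~\ref{prop:sink} allows this multiset, so the proof of Theorem~\ref{thm:five}(c) shows that $t$ is maximal in $S$. This is a contradiction. Hence $r\le4$, and
\begin{equation}\label{eq:taylor}
\Psi_\pi\{\bSigma(hx)\}=\ba+hx\,\bb+h^rx^r\bc+O(h^{r+1}),\qquad \bc\ne\bzero,
\end{equation}
uniformly over $x\in\mX$.

\medskip
\noindent\emph{Part (b).}
The function $\wt\bSigma_h(x)=\Psi_\pi^{-1}(\ba+hx\bb)$ satisfies the null hypothesis. By \eqref{eq:taylor}, $\|\wt\bSigma_h(x)-\bSigma(hx)\|_2=O(h^r)$, and both matrices tend to $\bSigma(0)$. Near a fixed positive definite matrix, the Kullback--Leibler divergence between centered Gaussian laws is at most a constant times the squared distance between their covariances. The divergence between the laws of the whole sample is thus $O(nh_n^{2r})$. Pinsker's inequality gives (b).

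\medskip
\noindent\emph{Part (a).}
For a covariance function $\wt\bSigma$ on $\mX$, let
\[
V_n(\wt\bSigma)=\max_{x\in\mX}\big\|\wt\bSigma(x)^{-1/2}\,\wh\bSigma(x)\,\wt\bSigma(x)^{-1/2}-\bI\big\|_2 .
\]
When $\wt\bSigma$ is the true covariance function, the law of $V_n(\wt\bSigma)$ does not depend on $\wt\bSigma$. Its $1-\alpha$ quantile $v_n$ is $O(n^{-1/2})$ by the central limit theorem. Accept the null hypothesis if and only if some $\wt\bSigma$ that satisfies it has $V_n(\wt\bSigma)\le v_n$. This test has level $\alpha$.

If the test accepts and $v_n\le1/2$, then $\|\wt\bSigma(x)-\wh\bSigma(x)\|_2\le2v_n\|\wh\bSigma(x)\|_2$ for all $x\in\mX$. So $\max_x\|\wt\bSigma(x)-\bSigma(h_nx)\|_2\le E_n$, where
\[
E_n=\max_{x\in\mX}\big\{2v_n\|\wh\bSigma(x)\|_2+\|\wh\bSigma(x)-\bSigma(h_nx)\|_2\big\}.
\]
Under the alternative, $E_n=O_P(n^{-1/2})$. The map $\Psi_\pi$ is Lipschitz near $\bSigma(0)$. Hence, outside an event of vanishing probability, acceptance implies $\rho[\Psi_\pi\{\bSigma(h_n\,\cdot)\}]\le CE_n$ for a constant $C$.

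On the other hand, $x^r$ is not affine on $\mX$, since $x^r-a-bx$ has at most four zeros. By \eqref{eq:taylor}, $\rho[\Psi_\pi\{\bSigma(h_n\,\cdot)\}]\ge ch_n^r$ for some $c>0$ and all large $n$. If $nh_n^{2r}\to\infty$, the probability that $ch_n^r\le CE_n$ tends to zero. This proves (a).

\medskip
\noindent\emph{All three values occur.}
Let $k\in\{2,3,4\}$, and apply Lemma~\ref{lem:swap} with $d=1$, $p=8$, $Z=\{0,0,0,0\}$ and $F=x^k$. Let $\pi=(8,2,\ldots,7,1)$, which is not a linear extension, and let $\bP$ exchange $1$ and $8$. Then
\[
\bOmega(x)-\bP\bOmega(x)\bP=x^k(\be_1\be_1^\top-\be_8\be_8^\top)+O(x^4).
\]
The function $\Psi_\pi\{\bP\bSigma(x)\bP\}$ is affine in $x$. Matrix inversion and $\Psi_\pi$ are diffeomorphisms, so $\Psi_\pi\{\bSigma(x)\}-\Psi_\pi\{\bP\bSigma(x)\bP\}$ vanishes at zero to the same order as the displayed difference. This gives $r=k$ for $k=2,3$. For $k=4$ it gives $r\ge4$, and hence $r=4$. \qed

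\begin{thebibliography}{99}

\bibitem[Barratt and Boyd(2021)]{barratt2021}
Barratt, S. and Boyd, S. (2021). Covariance prediction via convex optimization. arXiv:2101.12416.

\bibitem[Cai et~al.(2011)]{cai2011}
Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{Journal of the American Statistical Association}, 106, 594--607.

\bibitem[Chang and Taskin(2026)]{chang2026}
Chang, H. and Taskin, F. (2026). Leveraging heterogeneity for identifiability: Bayesian order-based learning of multiple DAGs. arXiv:2605.15639.

\bibitem[Chen et~al.(2019)]{chen2019}
Chen, W., Drton, M. and Wang, Y. S. (2019). On causal discovery with an equal-variance assumption. \emph{Biometrika}, 106, 973--980.

\bibitem[Chickering(1996)]{chickering1996}
Chickering, D. M. (1996). Learning Bayesian networks is NP-complete. In \emph{Learning from Data: Artificial Intelligence and Statistics V}, 121--130. Springer.

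\bibitem[Ghoshal and Honorio(2018)]{ghoshal2018}
Ghoshal, A. and Honorio, J. (2018). Learning linear structural equation models in polynomial time and sample complexity. In \emph{International Conference on Artificial Intelligence and Statistics}.

\bibitem[Kim and Zhang(2026)]{kim2026}
Kim, R. and Zhang, J. (2026). A covariate-dependent Cholesky decomposition for high-dimensional covariance regression. arXiv:2604.07547.

\bibitem[Montagna(2026)]{montagna2026}
Montagna, F. (2026). On the identifiability of causal graphs with the invariance principle. In \emph{International Conference on Learning Representations}. arXiv:2510.13583.

\bibitem[Montagna and Locatello(2026)]{montagnalocatello2026}
Montagna, F. and Locatello, F. (2026). Causal learning with the invariance principle. arXiv:2605.13589.

\bibitem[Ni et~al.(2019)]{ni2019}
Ni, Y., Stingo, F. C. and Baladandayuthapani, V. (2019). Bayesian graphical regression. \emph{Journal of the American Statistical Association}, 114, 184--197.

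\bibitem[Papadimitriou(1979)]{papadimitriou1979}
Papadimitriou, C. H. (1979). The serializability of concurrent database updates. \emph{Journal of the ACM}, 26, 631--653.

\bibitem[P\'olya and Szeg\H{o}(1976)]{polya1976}
P\'olya, G. and Szeg\H{o}, G. (1976). \emph{Problems and Theorems in Analysis II}. Springer.

\bibitem[Pourahmadi(1999)]{pourahmadi1999}
Pourahmadi, M. (1999). Joint mean-covariance models with applications to longitudinal data: unconstrained parameterisation. \emph{Biometrika}, 86, 677--690.

\bibitem[Rajaratnam and Salzman(2013)]{rajaratnam2013}
Rajaratnam, B. and Salzman, J. (2013). Best permutation analysis. \emph{Journal of Multivariate Analysis}, 121, 193--223.

\bibitem[Tovey(1984)]{tovey1984}
Tovey, C. A. (1984). A simplified NP-complete satisfiability problem. \emph{Discrete Applied Mathematics}, 8, 85--89.

\bibitem[Vershynin(2018)]{vershynin2018}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

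\bibitem[Wagaman and Levina(2009)]{wagaman2009}
Wagaman, A. S. and Levina, E. (2009). Discovering sparse covariance structures with the Isomap. \emph{Journal of Computational and Graphical Statistics}, 18, 551--572.

\bibitem[Zheng et~al.(2017)]{zheng2017}
Zheng, H., Tsui, K.-W., Kang, X. and Deng, X. (2017). Cholesky-based model averaging for covariance matrix estimation. \emph{Statistical Theory and Related Fields}, 1, 48--58.

\bibitem[Zhou et~al.(2022)]{zhou2022}
Zhou, F., He, K. and Ni, Y. (2022). Causal discovery with heterogeneous observational data. arXiv:2201.12392.

\bibitem[Zou et~al.(2026)]{zou2026}
Zou, J., Li, W. and Lin, W. (2026). Using heteroscedasticity for causal discovery under hidden confounding. arXiv:2610.21219.

\end{thebibliography}

\end{document}
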